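\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eig}{eig}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Pareto Fair Principal Component Analysis\\ at the Rate of Ordinary PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subspace that represents a dataset well on average can represent some of its groups poorly. Kamani, Haddadpour, Forsati and Mahdavi treat this as a multi-objective problem. Their descent method reaches an $\eps$-Pareto stationary subspace of exactly the target dimension in $O(\eps^{-2})$ passes over the data. For any fixed number of groups and target dimension, we reduce this to $\tO(\eps^{-1/2})$ passes, with no objective ending worse than it started. We assume no eigengap and no nondegeneracy. The hidden factor depends on the data only through the stationarity measure of the starting point and the logarithm of the dimension. We prove that the exponent $1/2$ is optimal, even for randomized algorithms. The same algorithm has an exponent below $3/2$ uniformly over all starting points.
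\end{abstract}

\section{Introduction}

Learning systems increasingly inform decisions about people, and many of them begin by reducing the dimension of their data. Information about a group that is discarded at this step is unavailable to every later model. Principal component analysis (PCA) minimizes the total reconstruction error, and it can distribute that error very unevenly among groups \citep{samadi}.

Semidefinite relaxations correct the imbalance at the price of extra dimensions \citep{samadi,tanti}. \citet{kamani} keep the dimension equal to its target $r$ and treat the total loss and the fairness penalties as separate objectives. They repeatedly move along a direction $D_t$ that decreases all of them. Their convergence theorem for this nonconvex problem (Theorem~3 of their paper) states that
\begin{equation}\label{eq:old}
\min_{t\le T}\|D_t\|_F=O(T^{-1/2}).
\end{equation}
Thus $O(\eps^{-2})$ passes over the data turn a given subspace into an $\eps$-Pareto stationary one that is at least as good in every objective.

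Ordinary PCA is much cheaper, since randomized Krylov methods need only $\tO(\eps^{-1/2})$ passes \citep{kw,musco}. They do not apply directly to the fair problem. The weights of the objectives are unknown, and the desired subspace need not be the leading eigenspace of any weighted covariance matrix. We show that their rate can nevertheless be attained, so that $T^{-1/2}$ in \eqref{eq:old} becomes $T^{-2}$ up to logarithms. Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Scheme & Passes & Dependence on $k,r$\\ \hline
\citet{kamani}; \citet{ferreira} & $O(\eps^{-2})$ & polynomial\\ \hline
\textbf{Theorem~\ref{thm:main}} & $\tO\big(\D(U_0)^{-20(p+1)}\,\eps^{-1/2}\big)$ & exponential\\ \hline
\textbf{Theorem~\ref{thm:main}}, uniformly in $U_0$ & $\tO\big(\eps^{-3/2+1/(20p+21)}\big)$ & exponential\\ \hline
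\textbf{Theorem~\ref{thm:poly}} & $O\big(\eps^{-3/2}\log^3(1/\eps)\big)$ & polynomial\\ \hline
\textbf{Theorem~\ref{thm:lower}}, with $\D(U_0)\ge1/3$ & $\Omega(\eps^{-1/2})$ & $k=2$, $r=1$\\ \hline
\end{tabular}
\caption{Cost of finding an $\eps$-Pareto stationary subspace of dimension exactly $r$ that is no worse than the start $U_0$. Here $k$ is the number of groups, $p=O(k^2+r^2)$, and $\D$ is the stationarity measure of Section~\ref{sec:form}.}\label{tab}
\end{table}

\paragraph{Contributions}
\begin{itemize}
\item We give an algorithm that improves \eqref{eq:old} to $\tO(T^{-2})$ for fixed $k$ and $r$. It covers single and pairwise disparity errors, and its running time is nearly linear in the size of the data.
\item We prove a lower bound showing that this rate is optimal up to logarithms.
\item We improve the exponent also when the start is already close to stationary, and when the cost must be polynomial in $k$ and $r$.
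\end{itemize}

\section{Related Work}

One line of work seeks global guarantees for the worst group. \citet{samadi} use $k-1$ extra dimensions, and \citet{tanti} reduce this to $O(\sqrt k)$. The latter also prove NP-hardness when $k$ is part of the input and give an exact algorithm with running time $d^{O(k+r^2)}$ for fixed $k,r$. \citet{song} study approximation algorithms, and \citet{fries} study generalization. For the min-max formulation, \citet{xu} reach a stationary point in $O(\eps^{-3})$ iterations.

A second line concerns multi-objective descent \citep{fs}. The $O(\eps^{-2})$ bound for nonconvex objectives is due to \citet{fvv}, and to \citet{ferreira} on manifolds. A recent Riemannian conjugate gradient method has the same bound (arXiv:2612.45868). With derivatives of order $q$, regularized models need $O(\eps^{-1-1/q})$ iterations \citep{calderon}. For a single general objective, first-order methods attain the exponents $7/4$ and $5/3$ under Lipschitz second and third derivatives \citep{carmon}, and \citet{zhou} shows that these are sharp for deterministic methods. Our rate therefore has to use the quadratic structure of PCA.

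Several of our tools are borrowed. Adding the squared gradient of a Lagrangian to a merit function goes back to \citet{dpg}. We use shift-and-invert preconditioning \citep{er,garber}, block Krylov iteration \citep{musco}, and the usual treatment of outlying eigenvalues \citep{al}. Section~\ref{sec:margin} uses the center of gravity method and a rank reduction in the spirit of \citet{pataki}. Its iteration count parallels the bound of \citet{ye} for linearly constrained quadratic programs. The lower bound conditions a rotation-invariant matrix on past queries, as in \citet{simchowitz} and \citet{braverman}.

\section{Problem Formulation}\label{sec:form}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal S_m$ for the probability simplex in $\R^m$. The eigenvalues of a symmetric matrix are $\eig_1\le\eig_2\le\cdots$.

\subsection{PCA}
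Let $X$ be a data matrix with $d$ columns, scaled so that $\|X\|\le1$, and let $\mathcal P_r=\{U\in\R^{d\times r}:U^\top U=I\}$. The reconstruction loss of $U\in\mathcal P_r$ is
\[
\mathcal L(U)=\|X-XUU^\top\|_F^2=\|X\|_F^2-\tr(U^\top X^\top XU).
\]

\subsection{Fair PCA}
Split the rows of $X$ into groups $X_1,\dots,X_k$, with losses $\mathcal L_1,\dots,\mathcal L_k$. The disparity error of group $j$ is $\mathcal E_j=\mathcal L_j-\min_{\mathcal P_r}\mathcal L_j$. \citet{kamani} minimize $\mathcal L$ together with either the penalties $\psi(\mathcal E_j)$ or the pairwise penalties $\psi(\mathcal E_i-\mathcal E_j)$. Their regularizer is constant on $\mathcal P_r$, so we omit it. Both formulations have the form
\begin{equation}\label{eq:obj}
f_i(U)=\psi_i(\ell_i(U)),\qquad \ell_i(U)=\tr(U^\top A_iU)+b_i,\qquad i=1,\dots,m,
\end{equation}
with $A_i$ symmetric and $\|A_i\|\le1$. As in their work, the constants $b_i$ are given.

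We assume that, on the interval $\ell_i(\mathcal P_r)$, the function $\psi_i$ is convex and its derivative is bounded by $G\ge1$ in absolute value and is $G$-Lipschitz. This covers the identity and the squared and exponential penalties. Gradients are taken along $\mathcal P_r$:
\[
\nabla\ell_i(U)=2(I-UU^\top)A_iU,\qquad \nabla f_i(U)=\psi_i'(\ell_i(U))\,\nabla\ell_i(U).
\]
The norm of the common descent direction at $U$ is
\[
\D(U)=\min_{\lambda\in\mathcal S_m}\Big\|\sum_i\lambda_i\nabla f_i(U)\Big\|_F .
\]

\begin{definition}[Stationary Improvement]
A matrix $\widehat U\in\mathcal P_r$ is an $\eps$-stationary improvement of $U_0\in\mathcal P_r$ if $\D(\widehat U)\le\eps$ and $f_i(\widehat U)\le f_i(U_0)$ for all $i$.
\end{definition}

Descent methods provide both conditions, and the second is essential. Ordinary PCA minimizes $\mathcal L$, so it is Pareto stationary however unfair it may be.

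A \emph{pass} computes $A_1V,\dots,A_mV$ for one $V\in\R^{d\times r}$. This is the work needed to evaluate all gradients once, and it takes $O(r\,\mathrm{nnz}(X)+mdr)$ operations. We work in exact real arithmetic. When counting operations, we charge $\tO(q^2)$ for the required eigenpairs of a banded matrix of order $q$ and polylogarithmic bandwidth.

\section{Pareto Fair Subspace}

\subsection{Convergence guarantees}
Put $p=m+r(r+1)/2$. Below, $\tO$ hides a factor depending on $m,r,G$ and a factor $\log^{O(p)}(d/(\eps\zeta))$, where $\zeta$ is the failure probability.

\begin{theorem}[Convergence]\label{thm:main}
Let $U_0\in\mathcal P_r$ and $\eps,\zeta\in(0,1/2]$. A randomized algorithm returns, with probability at least $1-\zeta$, an $\eps$-stationary improvement of $U_0$ after
\[
\tO\Big(\min\Big\{\D(U_0)^{-20(p+1)}\,\eps^{-1/2},\ \ \eps^{-\frac32+\frac1{20p+21}}\Big\}\Big)
\]
passes. If each objective may increase by $\delta\in(0,1]$, then $\tO(\delta^{-10(p+1)}\eps^{-1/2})$ passes suffice from every start. In both cases the remaining work is $\tO(d)$ operations per pass.
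\end{theorem}

\begin{theorem}[Polynomial Dependence]\label{thm:poly}
For $\eps\in(0,1/2]$, a deterministic algorithm returns an $\eps$-stationary improvement of any $U_0$ after $(mrG)^{O(1)}\eps^{-3/2}\log^3(1/\eps)$ passes.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Take $r=1$, $k=2$ and the objectives $(\mathcal L,\mathcal E_1,\mathcal E_2)$. For every $T$ there are a dimension $d=(T+2)^{O(1)}$, a start $U_0$ and a distribution over data with the following property. For every randomized algorithm that sees the data only through $T$ passes, with probability at least $0.9$ we have $\D(U_0)\ge1/3$ and the output satisfies $\D(\widehat U)\ge1/(16(T+2)^2)$.
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:poly} are proved in Appendix~\ref{app:main}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\subsection{A quadratic reformulation}
We first absorb the constraint $U^\top U=I$ into the objectives. Replacing $(\ell_i,\psi_i(\cdot))$ by $(-\ell_i,\psi_i(-\,\cdot))$ where necessary, assume that $\psi_i'(\ell_i(U_0))\ge0$ for all $i$.

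Let $n=dr$. Identify any $U\in\R^{d\times r}$ with $x=\mathrm{vec}(U)/(4\sqrt r)\in\R^n$, and let $x_0$ correspond to $U_0$. Regard a pair $y=(\lambda,S)$, with $\lambda\in\R^m$ and $S$ symmetric of order $r$, as a vector in $\R^p$ with $\|y\|^2=\|\lambda\|^2+\|S\|_F^2$. Let $H_y$ be the symmetric $n\times n$ matrix of the map
\[
V\mapsto\frac1{\sqrt{m+1}}\Big(\sum_i\lambda_iA_iV+VS\Big).
\]
Then $H_y$ is linear in $y$, we have $\|H_y\|\le\|y\|$, and one pass gives $H_yv$ for all $y$. The polytope
\[
Y=\frac1{6r^2}\big\{(\lambda,S):\lambda\in\mathcal S_m,\ |S_{ab}|\le5r\text{ for all }a,b\big\}
\]
lies in the unit ball. For symmetric $Z$, define $Q[Z]\in\R^p$ by $\ip y{Q[Z]}=\frac12\tr(H_yZ)$, and put
\[
\sigma(w)=\max_{y\in Y}\ip yw,\qquad F(x)=\sigma\big(Q[xx^\top-x_0x_0^\top]\big),\qquad \kappa=192r^3\sqrt{m+1}.
\]
The function $\sigma$ is subadditive, and
\begin{equation}\label{eq:F}
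\kappa F(x)=\max_i\big(\ell_i(U)-\ell_i(U_0)\big)+5r\sum_{a,b}\big|(U^\top U-I)_{ab}\big|.
\end{equation}

\begin{lemma}[Reduction]\label{lem:red}
\begin{enumerate}
\item[(a)] $F\ge-1/2$ everywhere, and $F(x)\le1/\kappa$ implies $\|x\|\le1/2$.
\item[(b)] $\D(U_0)\le\kappa G\min_{y\in Y}\|H_yx_0\|$.
\item[(c)] Let $s\in[0,1]$. Suppose a polygonal path starts at $x_0$, stays in $\{F\le s/\kappa\}$, and ends at a point $x$ with $\|H_yx\|\le\eps/(\kappa G)$ for some $y\in Y$. Then one pass per vertex and $O(\log(rG/\eps))$ further passes produce $\widehat U\in\mathcal P_r$ with $\D(\widehat U)\le\eps$ and $f_i(\widehat U)\le f_i(U_0)+Gs$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:red}.\end{proof}

It remains to find an approximate null vector of some $H_y$ while keeping $F\le0$.

\section{Adaptive Optimization}

The algorithm first earns a \emph{margin}, that is, a point where $F$ is negative. It then spends this margin to reach stationarity quickly. We describe the second phase first.

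\subsection{Krylov methods for PCA}

\begin{lemma}[Krylov Primitives]\label{lem:krylov}
Let $\tau,\eps,\zeta\in(0,1/2]$. Each of the following succeeds with probability at least $1-\zeta$.
\begin{enumerate}
\item[(a)] Let $M$ be symmetric with $\|M\|\le1$, and let $j\le n$. With $O(j\tau^{-1/2}\log(n/(\tau\zeta)))$ products by $M$, block Lanczos returns Ritz pairs whose $i$th value lies in $[\eig_i(M),\eig_i(M)+\tau]$ for every $i\le j$.
\item[(b)] Let $B$ be symmetric with $\|B\|\le1/\eps$. Suppose at most $J$ eigenvalues are $\le-4$ and all others are $\ge-1/2$. We can construct a polynomial $K$ in $B$ with $\|(I+B)K-I\|\le1/2$. Constructing $K$, or applying it to a vector, takes $O((J+1)\eps^{-1/2}\log(n/(\eps\zeta)))$ products by $B$.
\end{enumerate}
\end{lemma}
\begin{proof}Both parts use standard polynomial arguments, given in Appendix~\ref{app:krylov}.\end{proof}

\subsection{Multiscale Pareto fair PCA}

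Suppose $F$ is allowed to rise by $\delta\le1/2$. Set
\begin{equation}\label{eq:par}
N=\lceil\log_2(1/\eps)\rceil,\qquad\theta=\Big(\frac\delta{8N}\Big)^2\le\frac1{256},\qquad\gamma=\frac{\theta^{2p+2}}{48}.
\end{equation}
The method runs in stages $t=0,1,\dots$. Stage $t$ starts from a point $\bar x$, weights $\bar y\in Y$ and a scale $a>0$ such that $\bar B=H_{\bar y}/a$ satisfies
\begin{equation}\label{eq:inv}
\|\bar B\bar x\|\le\theta,\qquad\text{no eigenvalue lies in }(-4,-\theta),\qquad\text{at most $tp$ eigenvalues are}\le-4 .
\end{equation}
The algorithm creates this spectral gap itself. For $\eta\in(Y-\bar y)/a$, let $B_\eta=\bar B+H_\eta=H_{\bar y+a\eta}/a$, and define
\[
\Lambda(x,\eta)=\tfrac12x^\top B_\eta x-\tfrac12\bar x^\top B_\eta\bar x+\tfrac12\|B_\eta x\|^2-\|\eta\|^2,\qquad
\Psi(x)=\max_{\eta\in(Y-\bar y)/a}\Lambda(x,\eta).
\]
For $\|x\|\le1$, the function $\Lambda(x,\cdot)$ is $1$-strongly concave. Its maximizer $\eta(x)$ is found by a quadratic program in $p$ variables.

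The squared term turns the large negative eigenvalues of $\bar B$ into positive curvature. Hence $\Psi$ has little room to decrease, and decreasing it cannot harm any objective by much.

\begin{lemma}[Confinement]\label{lem:conf}
Assume \eqref{eq:inv}, $\|\bar x\|\le1$, and either $a\le1$ or $a=1/\theta$. Then $\Psi(\bar x)\le\theta^2$. Every $x$ with $\|x\|\le1$ and $\Psi(x)\le\theta^2$ satisfies
\[
\Psi(x)\ge-\theta,\qquad\|\eta(x)\|\le\tfrac18,\qquad\|B_{\eta(x)}x\|\le1,\qquad F(x)\le F(\bar x)+8\sqrt\theta .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:refine}.\end{proof}

Let $K$ be the preconditioner of Lemma~\ref{lem:krylov}(b) for $\bar B$. At a point $x$, put
\begin{equation}\label{eq:local}
B=B_{\eta(x)},\qquad g=K(B+B^2)x,\qquad C=K(B+B^2)K,
\end{equation}
and define a linear map $\mathcal T:\R^n\to\R^p$ by
\[
\ip{\mathcal Th}e=x^\top H_eh+(H_eh)^\top Bx+(H_ex)^\top Bh\qquad(e\in\R^p).
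\]
Algorithm~\ref{alg} decreases $\Psi$ by preconditioned gradient and curvature steps. The bound on their number does not depend on $a$. When they stop, at most $p$ new negative eigenvalues are significant. One of $p+1$ candidate intervals must then be free of eigenvalues, which restores \eqref{eq:inv} at a smaller scale.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Multiscale refinement}\label{alg}
\KwIn{$x_1$, $\delta$, $\eps$, and the parameters \eqref{eq:par}}
$\bar x\leftarrow x_1$; \ $\bar y\leftarrow$ any point of $Y$; \ $a\leftarrow1/\theta$; \ $t\leftarrow0$\;
\While{$\theta a>\eps$}{
Construct $K$ for $\bar B=H_{\bar y}/a$, and set $x\leftarrow\bar x$\;
\Repeat{neither step applies}{
Form $B,g,C,\mathcal T$ at $x$, and compute the lowest $p+1$ Ritz pairs of $C$ to accuracy $\gamma$\;
\uIf{$\|g\|>\gamma$}{$x\leftarrow x-\frac{\gamma}{80\|g\|}Kg$\;}
\ElseIf{$p+1$ Ritz values are at most $-\gamma$}{
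Choose a unit $v$ in the span of their Ritz vectors with $\mathcal TKv=0$ and $g^\top v\le0$\;
$x\leftarrow x+\sqrt{\gamma/128}\,Kv$\;}
}
Compute the lowest $(t+1)p$ Ritz values of $B$ to accuracy $\gamma$\;
Choose $j\in\{1,\dots,p+1\}$ such that none of them lies in $I_j=[-4\theta^{2j-1},-\theta^{2j}/2]$\;
$\bar y\leftarrow\bar y+a\,\eta(x)$; \ $\bar x\leftarrow x$; \ $a\leftarrow\theta^{2j-1}a$; \ $t\leftarrow t+1$\;
}
\Return{$(\bar x,\bar y)$}\quad(A request for more than $n$ Ritz values returns all $n$.)
\end{algorithm}

\begin{proposition}[Refinement]\label{prop:refine}
Let $\delta,\eps\in(0,1/2]$ and $F(x_1)+\delta\le1/\kappa$. With probability at least $1-\zeta$, Algorithm~\ref{alg} follows a polygonal path from $x_1$ inside $\{F\le F(x_1)+\delta\}$ and returns $\bar x$ and $\bar y\in Y$ with $\|H_{\bar y}\bar x\|\le\eps$. For fixed $p$, it uses $\delta^{-10(p+1)}\eps^{-1/2}\log^{O(p)}(n/(\eps\delta\zeta))$ passes, up to a constant factor.
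\end{proposition}
\begin{proof}See Appendix~\ref{app:refine}.\end{proof}

\subsection{Building a margin}\label{sec:margin}

One step of multi-objective gradient descent earns the margin
\[
\delta_1=\tfrac12\min_{y\in Y}\|H_yx_0\|^2 .
\]
If $\delta_1$ is very small, we enlarge it first. Gradient steps must be short because of their second-order errors. We instead record these errors in a small positive semidefinite matrix $\Sigma$ and evaluate the objectives at $xx^\top+\Sigma$. Whenever the rank of $\Sigma$ exceeds $p$, part of it can be moved into $x$ without changing any objective. The step length can then be proportional to the current margin.

\begin{proposition}[Margin]\label{prop:margin}
Let $\eps\in(0,1/2]$ and $\delta_*\in(0,1]$. A deterministic algorithm follows a polygonal path from $x_0$ inside $\{F\le0\}$ to a point $x$, and returns one of the following:
\begin{enumerate}
\item[(i)] weights $y\in Y$ with $\|H_yx\|\le\eps$;
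\item[(ii)] a number $\delta$ with $\max\{\delta_1,\delta_*\}\le\delta<1$ and $F(x)\le-\delta/2$.
\end{enumerate}
It uses one pass if $\delta_1\ge\delta_*$, and $O\big(p^{5/2}(\eps^{-1}+\delta_*^{1/2}\eps^{-3/2})\log^3(p/\eps)\big)$ passes otherwise.
\end{proposition}
\begin{proof}The algorithm and its analysis are in Appendix~\ref{app:margin}.\end{proof}

\subsection{Comparison with other approaches}

For fixed $k$ and $r$, Theorem~\ref{thm:main} has a smaller exponent than \eqref{eq:old} from every starting point, and it uses the same access to the data. Its cost is nearly linear in $d$, whereas the exact method of \citet{tanti} takes time $d^{O(k+r^2)}$. Since no objective gets worse, any upper bounds on the objectives at $U_0$, such as those obtained by rounding a relaxation, also hold for the output.

The result has limits. Like \eqref{eq:old}, it certifies stationarity and not global Pareto optimality. (The convex bound of \citet[Theorem~2]{kamani} does not supply the latter here, because $\mathcal P_r$ is not convex.) The output is no worse than the start, but the objectives need not decrease at every step. The constants in Theorem~\ref{thm:main} are large, so it should be read as a complexity result, and we report no experiments.

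\section{Conclusion}

For a fixed number of groups and target dimension, a subspace that is not nearly stationary has an $\eps$-stationary improvement that can be found in $\tO(\eps^{-1/2})$ passes, and this exponent is optimal. In its dependence on the accuracy, Pareto fair PCA is therefore no harder than ordinary PCA. It remains open whether this rate is possible with polynomial dependence on $k$, $r$ and $1/\D(U_0)$. The best exponent that holds uniformly over all starts is also open. Our results place it between $1/2$ and $3/2-1/(20p+21)$.

\begin{thebibliography}{99}\small
\bibitem[Axelsson and Lindskog(1986)]{al} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.}, 1986.
\bibitem[Braverman et~al.(2020)]{braverman} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
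\bibitem[Calder\'on et~al.(2022)]{calderon} L.~Calder\'on, M.~A. Diniz-Ehrhardt, and J.~M. Mart\'inez. On high-order model regularization for multiobjective optimization. \emph{Optim. Methods Softw.}, 2022.
\bibitem[Carmon et~al.(2017)]{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. \emph{ICML}, 2017.
\bibitem[Di~Pillo and Grippo(1979)]{dpg} G.~Di~Pillo and L.~Grippo. A new class of augmented Lagrangians in nonlinear programming. \emph{SIAM J. Control Optim.}, 1979.
\bibitem[Ericsson and Ruhe(1980)]{er} T.~Ericsson and A.~Ruhe. The spectral transformation Lanczos method for the numerical solution of large sparse generalized symmetric eigenvalue problems. \emph{Math. Comp.}, 1980.
\bibitem[Ferreira et~al.(2019)]{ferreira} O.~P. Ferreira, M.~S. Louzeiro, and L.~F. Prudente. Iteration-complexity and asymptotic analysis of steepest descent method for multiobjective optimization on Riemannian manifolds. arXiv:1906.05975, 2019.
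\bibitem[Fliege and Svaiter(2000)]{fs} J.~Fliege and B.~F. Svaiter. Steepest descent methods for multicriteria optimization. \emph{Math. Methods Oper. Res.}, 2000.
\bibitem[Fliege et~al.(2019)]{fvv} J.~Fliege, A.~I.~F. Vaz, and L.~N. Vicente. Complexity of gradient descent for multiobjective optimization. \emph{Optim. Methods Softw.}, 2019.
\bibitem[Fries et~al.(2026)]{fries} A.~Fries, M.~Reichstein, D.~Blei, and J.~Peters. Worst-case low-rank approximations. arXiv:2603.11304, 2026.
\bibitem[Garber et~al.(2016)]{garber} D.~Garber, E.~Hazan, C.~Jin, S.~Kakade, C.~Musco, P.~Netrapalli, and A.~Sidford. Faster eigenvector computation via shift-and-invert preconditioning. \emph{ICML}, 2016.
\bibitem[Gr\"unbaum(1960)]{grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 1960.
\bibitem[Kamani et~al.(2019)]{kamani} M.~M. Kamani, F.~Haddadpour, R.~Forsati, and M.~Mahdavi. Efficient fair principal component analysis. arXiv:1911.04931, 2019.
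\bibitem[Kuczy\'nski and Wo\'zniakowski(1992)]{kw} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 1992.
\bibitem[Musco and Musco(2015)]{musco} C.~Musco and C.~Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. \emph{NeurIPS}, 2015.
\bibitem[Paige and Saunders(1975)]{ps} C.~C. Paige and M.~A. Saunders. Solution of sparse indefinite systems of linear equations. \emph{SIAM J. Numer. Anal.}, 1975.
\bibitem[Pataki(1998)]{pataki} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 1998.
\bibitem[Samadi et~al.(2018)]{samadi} S.~Samadi, U.~Tantipongpipat, J.~Morgenstern, M.~Singh, and S.~Vempala. The price of fair PCA: One extra dimension. \emph{NeurIPS}, 2018.
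\bibitem[Simchowitz et~al.(2018)]{simchowitz} M.~Simchowitz, A.~El~Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem[Song et~al.(2024)]{song} Z.~Song, A.~Vakilian, D.~P. Woodruff, and S.~Zhou. On socially fair low-rank approximation and column subset selection. arXiv:2412.06063, 2024.
\bibitem[Tantipongpipat et~al.(2019)]{tanti} U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and S.~Vempala. Multi-criteria dimensionality reduction with applications to fairness. arXiv:1902.11281, 2019.
\bibitem[Xu et~al.(2024)]{xu} M.~Xu, B.~Jiang, W.~Pu, Y.-F. Liu, and A.~M.-C. So. An efficient alternating Riemannian/projected gradient descent ascent algorithm for fair principal component analysis. \emph{ICASSP}, 2024.
\bibitem[Ye(1998)]{ye} Y.~Ye. On the complexity of approximating a KKT point of quadratic programming. \emph{Math. Program.}, 1998.
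\bibitem[Zhou(2026)]{zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:red}}\label{app:red}

Write $U=\bar UP$ with $\bar U\in\mathcal P_r$ and $P=(U^\top U)^{1/2}$, and let $E=U^\top U-I$. Since $UU^\top-\bar U\bar U^\top=\bar UE\bar U^\top$, we have $|\ell_i(U)-\ell_i(\bar U)|\le r\|E\|$. Hence \eqref{eq:F} gives
\begin{equation}\label{eq:polar}
\kappa F(x)\ge\max_i\big(\ell_i(\bar U)-\ell_i(U_0)\big)+4r\|E\|\ge-2r+4r\|E\|.
\end{equation}
So $F\ge-1/2$. If $\kappa F(x)\le1$, then $\|E\|\le3/4$, which gives $\|P^{-1}\|\le2$ and $\|x\|^2\le7/64$. This proves (a).

Continue to assume $\kappa F(x)\le1$. Let $y=(\lambda,S)/(6r^2)\in Y$ and $A_\lambda=\sum_i\lambda_iA_i$. Then
\[
\Big\|\sum_i\lambda_i\nabla\ell_i(\bar U)\Big\|_F=2\big\|(I-\bar U\bar U^\top)(A_\lambda U+US)P^{-1}\big\|_F\le4\|A_\lambda U+US\|_F\le\kappa\|H_yx\|.
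\]
Put $\mu(x)=\min_i\psi_i'(\ell_i(\bar U))$. We claim that
\begin{equation}\label{eq:mu}
\mu(x)\ge0\quad\Longrightarrow\quad\D(\bar U)\le\min\big\{2\sqrt r\,\mu(x),\ \kappa G\|H_yx\|\big\}.
\end{equation}
For the first bound, put all the weight on an objective attaining $\mu(x)$. For the second we may assume $\mu(x)>0$. Use weights proportional to $\lambda_i/\psi_i'(\ell_i(\bar U))$, and note that these numbers sum to at least $1/G$. As $\mu(x_0)\ge0$, part (b) follows.

For (c), consider a point of the path with $\mu\ge0$. Convexity and \eqref{eq:polar} give
\[
f_i(\bar U)-f_i(U_0)\le\psi_i'(\ell_i(\bar U))\big(\ell_i(\bar U)-\ell_i(U_0)\big)\le Gs .
\]
If $\mu\ge0$ at the endpoint, return its $\bar U$ and apply \eqref{eq:mu}. Otherwise some edge begins with $\mu\ge0$ and ends with $\mu<0$. The map $U\mapsto\ell_i(\bar U)=\tr(U^\top A_iU(U^\top U)^{-1})+b_i$ has Euclidean gradient $\nabla\ell_i(\bar U)P^{-1}$, of norm at most $4\sqrt r$. Hence $\mu$ is $16rG$-Lipschitz in $x$ along this edge, whose length is at most $1$. After $O(\log(rG/\eps))$ bisections we have a point with $0\le\mu\le\eps/(2\sqrt r)$. Return its $\bar U$.\qed

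\section{Proof of Lemma~\ref{lem:krylov}}\label{app:krylov}

The Chebyshev polynomial $\mathsf T_q$ is bounded by $1$ on $[-1,1]$, and
\begin{equation}\label{eq:cheb}
|\mathsf T_q(z)|\ge\mathsf T_q(1+s)\ge\tfrac12\big(1+\sqrt{2s}\big)^q\qquad\text{if }\operatorname{Re}z\ge1+s,\ s>0 .
\end{equation}
The first inequality holds because all roots of $\mathsf T_q$ lie in $[-1,1]$.

(a) Start from a standard Gaussian $\Omega\in\R^{n\times j}$, and let $W$ hold the lowest $j$ eigenvectors of $M$. With probability at least $1-\zeta$, we have $\|\Omega\|\,\|(W^\top\Omega)^{-1}\|\le L$ for some $L=(n/\zeta)^{O(1)}$. Fix $i\le j$. For nonzero $c\in\R^i\times\{0\}$, the vector $v=\Omega(W^\top\Omega)^{-1}c$ has norm at most $L\|c\|$, and its component on the lowest $i$ eigenvectors has norm $\|c\|$.

By \eqref{eq:cheb}, there is a polynomial $\pi$ of degree $O(\tau^{-1/2}\log(L/\tau))$ with $|\pi|\le1$ on $[\eig_i+\tau/2,2]$ and $|\pi|\ge2L/\sqrt\tau$ on $(-\infty,\eig_i]$. For $z=\pi(M)v$,
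\[
z^\top\big(M-(\eig_i+\tau)I\big)z\le-4L^2\|c\|^2+2L^2\|c\|^2<0 .
\]
These vectors span an $i$-dimensional subspace of the block Krylov space. The Courant--Fischer theorem gives both bounds on the $i$th Ritz value.

(b) Let $\omega$ be standard Gaussian. With probability at least $1-\zeta$, we have $\|\omega\|\le2n/\zeta$, and every coordinate of $\omega$ in a fixed eigenbasis of $B$ has magnitude at least $\zeta/(2n)$. In that event,
\[
\|R(B)\|\le(2n/\zeta)\,\|R(B)\omega\|\qquad\text{for every polynomial }R.
\]
Let $s_1,s_2,\dots$ be the eigenvalues that are $\le-4$, and let $\pi$ be the Chebyshev polynomial of degree $q$ for the interval $[-1/2,1/\eps]$. The polynomial
\[
R_0(s)=\frac{\pi(s)}{\pi(-1)}\prod_l\frac{s-s_l}{-1-s_l}
\]
has $R_0(-1)=1$, and $\|R_0(B)\|\le2\eps^{-J}e^{-\Omega(q\sqrt\eps)}$ by \eqref{eq:cheb}. This is at most $\zeta^2/(8n^2)$ for some $q$ of the stated order.

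Run $q+J$ steps of MINRES \citep{ps} on $(I+B)v=\omega$. Its residual polynomial $R$ minimizes $\|R(B)\omega\|$ among polynomials of degree at most $q+J$ with $R(-1)=1$. Therefore $\|R(B)\|\le1/2$. Let $K$ be the polynomial $(1-R(s))/(1+s)$ evaluated at $B$. To apply $K$ to another vector, replay the MINRES recurrence with the stored scalar coefficients.\qed

\section{Proofs of Lemma~\ref{lem:conf} and Proposition~\ref{prop:refine}}\label{app:refine}

\begin{proof}[Proof of Lemma~\ref{lem:conf}]
For every $\eta$ we have $\Lambda(\bar x,\eta)\le\|\bar B\bar x\|^2+\|H_\eta\bar x\|^2-\|\eta\|^2\le\theta^2$.

Let $w=Q[xx^\top-\bar x\bar x^\top]$. Every eigenvalue $s$ of $\bar B$ satisfies $s+s^2/4\ge-\theta$. Together with $|\bar x^\top\bar B\bar x|\le\theta$, this gives
\begin{equation}\label{eq:gap}
\ip{\bar y}w/a=\tfrac12x^\top\bar Bx-\tfrac12\bar x^\top\bar B\bar x\ge-\theta-\tfrac18\|\bar Bx\|^2 .
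\end{equation}
By strong concavity,
\[
\theta^2\ge\Psi(x)\ge\Lambda(x,0)+\tfrac12\|\eta(x)\|^2\ge-\theta+\tfrac38\|\bar Bx\|^2+\tfrac12\|\eta(x)\|^2 .
\]
Thus $\Psi(x)\ge-\theta$, $\|\eta(x)\|\le2\sqrt\theta\le1/8$ and $\|\bar Bx\|\le3\sqrt\theta$. It follows that $\|B_{\eta(x)}x\|\le5\sqrt\theta\le1$.

Now fix $y\in Y$ and $s\in(0,1]$, and take $\eta=s(y-\bar y)/a$. Then $\|\eta\|\le2s/a$ and $\frac12\|B_\eta x\|^2\ge\frac14\|\bar Bx\|^2-\frac12\|\eta\|^2$. Using \eqref{eq:gap},
\[
\theta^2\ge\Lambda(x,\eta)\ge\frac{1-s}a\ip{\bar y}w+\frac sa\ip yw+\frac14\|\bar Bx\|^2-\frac{6s^2}{a^2}\ge-(1-s)\theta+\frac sa\ip yw-\frac{6s^2}{a^2}.
\]
Choose $s=a\sqrt\theta$ if $a\le1$, and $s=1$ if $a=1/\theta$. In both cases $\ip yw\le8\sqrt\theta$. Hence $F(x)\le F(\bar x)+\sigma(w)\le F(\bar x)+8\sqrt\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
Assume for now that all calls to Lemma~\ref{lem:krylov} succeed. Each stage multiplies $a$ by at most $\theta$. So $a\le1$ after stage $0$, and there are at most $N$ stages. We prove by induction that stage $t$ starts with \eqref{eq:inv} and with $F(\bar x)\le F(x_1)+t\delta/N$. For $t=0$ this holds because $\|\bar B\|\le\theta$ and $\|x_1\|\le1/2$.

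\emph{Step 1: a descent inequality.} On the spectrum of $\bar B$ we have $|1+s|\ge1-\theta$ and $|s/(1+s)|\le4/3$. The eigenvalues of $(I+\bar B)K$ lie in $[1/2,3/2]$. Hence
\begin{equation}\label{eq:K}
\|K\|\le2,\qquad\|\bar BK\|\le2,\qquad\|K^{-1}h\|\le2\|(I+\bar B)h\|\quad\text{for all }h.
\end{equation}
Suppose $\|x\|\le1/2$ and $\Psi(x)\le\theta^2$, as is true at $\bar x$. Write $\eta=\eta(x)$. By Lemma~\ref{lem:conf}, $\|B-\bar B\|\le1/8$. So $\|BK\|\le3$ and $\|C\|\le15$.

Let $h=Ku$ with $\|u\|\le1/8$, so that $\|x+h\|\le1$. Optimality of $\eta$ gives $\ip{\nabla_\eta\Lambda(x,\eta)}{\eta'-\eta}\le0$ for all feasible $\eta'$. Combining this with strong concavity of $\Lambda(x+h,\cdot)$,
\[
\Psi(x+h)\le\Lambda(x+h,\eta)+\tfrac12\big\|\nabla_\eta\Lambda(x+h,\eta)-\nabla_\eta\Lambda(x,\eta)\big\|^2 .
\]
The inner product of this difference of gradients with $e\in\R^p$ is
\[
\ip{\mathcal Th}e+\tfrac12h^\top H_eh+(H_eh)^\top Bh .
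\]
Since $\|h\|\le2\|u\|$ and $\|Bh\|\le3\|u\|$, the last two terms total at most $8\|u\|^2\|e\|$. Since $\|Bx\|\le1$, we also have $\|\mathcal Th\|\le7\|u\|$. Therefore
\begin{equation}\label{eq:desc}
\Psi(x+Ku)-\Psi(x)\le g^\top u+\tfrac12u^\top Cu+\tfrac12\big(\|\mathcal TKu\|+8\|u\|^2\big)^2\le g^\top u+40\|u\|^2 .
\end{equation}

\emph{Step 2: the inner loop.} The vector $v$ in a curvature step exists, because $\mathcal TKv=0$ imposes $p$ equations on a space of dimension $p+1$. It satisfies $v^\top Cv\le-\gamma$. By \eqref{eq:desc}, a fraction $s\in[0,1]$ of a gradient step or of a curvature step changes $\Psi$ by at most
\[
-\frac{s\gamma^2}{80}+\frac{s^2\gamma^2}{160}\qquad\text{or}\qquad-\frac{s^2\gamma^2}{256}+\frac{s^4\gamma^2}{512},
\]
respectively. Both are nonpositive, so Lemma~\ref{lem:conf} applies along the whole segment. There $F\le F(\bar x)+\delta/N\le F(x_1)+\delta\le1/\kappa$. By Lemma~\ref{lem:red}(a), the new point again has norm at most $1/2$, and the argument repeats. Each full step lowers $\Psi$ by at least $\gamma^2/512$, while $\Psi$ stays in $[-\theta,\theta^2]$. The loop therefore ends after $O(\gamma^{-2})$ steps.

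\emph{Step 3: the spectrum on exit.} On exit, $\|g\|\le\gamma$, and $C$ has at most $p$ eigenvalues below $-2\gamma$. We have $g=K(I+B)Bx$ and $\|K(I+B)-I\|\le1/2+2/8$. Hence
\begin{equation}\label{eq:res}
\|Bx\|\le4\gamma .
\end{equation}
Let $h\ne0$ lie in the spectral subspace of $B$ for $[-1/2,-24\gamma]$, and put $u=K^{-1}h$. By \eqref{eq:K}, $\|u\|\le2(\|(I+B)h\|+\|h\|/8)\le\frac94\|h\|$. So
\[
u^\top Cu=h^\top(B+B^2)h\le-12\gamma\|h\|^2<-2\gamma\|u\|^2 .
\]
Thus $B$ has at most $p$ eigenvalues in $[-1/2,-24\gamma]$. By Weyl's inequality and \eqref{eq:inv}, it has at most $tp$ eigenvalues below $-1/2$. In total, at most $(t+1)p$ eigenvalues of $B$ are $\le-24\gamma$.

\emph{Step 4: the next scale.} The intervals $I_1,\dots,I_{p+1}$ are disjoint and lie in $[-4\theta,-24\gamma]$. If the $i$th Ritz value lies in one of them, then $\eig_i(B)\in[-1/2,-24\gamma]$. This happens for at most $p$ indices, so some $I_j$ contains no computed value.

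Put $\alpha=\theta^{2j-1}$, so that $\theta\alpha\ge48\gamma$. An eigenvalue of $B$ in $(-4\alpha,-\theta\alpha)$ would be among the lowest $(t+1)p$, and its Ritz value would lie in $I_j$. So there is no such eigenvalue. The next stage has matrix $B/\alpha$, and \eqref{eq:res} gives $\|Bx\|/\alpha\le\theta$. This proves \eqref{eq:inv} for $t+1$. When the algorithm stops, $\|H_{\bar y}\bar x\|\le\theta a\le\eps$.

\emph{Step 5: cost.} There are $O(N\gamma^{-2})$ randomized calls. Give each fresh randomness and an equal share of the failure probability $\zeta$. We now omit logarithmic factors and factors depending on $p$.

Every executed stage has $a>\eps$, so $\|\bar B\|,\|B\|\le1/\eps$. Lemma~\ref{lem:krylov}(b), with $J\le Np$, shows that applying $K$ costs $\eps^{-1/2}$ passes. Each inner step applies $K$ about $\gamma^{-1/2}$ times, by Lemma~\ref{lem:krylov}(a) for $C/15$. The Ritz values of $B$ cost $(\eps\gamma)^{-1/2}$ passes per stage, by the same lemma for $\eps B$. The total is $\gamma^{-5/2}\eps^{-1/2}$, and $\gamma^{-5/2}=O((8N/\delta)^{10(p+1)})$.
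\end{proof}

\section{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

Let $g_0$ be the element of least norm in $\{H_yx_0:y\in Y\}$. If $\|g_0\|\le\eps$, return (i). Otherwise we use $g_0^\top H_yx_0\ge\|g_0\|^2$ for all $y\in Y$, which gives
\[
F(x_0-sg_0)\le-(s-s^2/2)\|g_0\|^2\qquad(0\le s\le1).
\]
Move to $x=x_0-g_0$, and set $\Sigma=0$ and $\delta=\delta_1\in[\eps^2/2,1/8]$. With $\rho=\delta/(16\sqrt p)$, we maintain $\delta<1$ and
\begin{equation}\label{eq:state}
\sigma\big(Q[xx^\top+\Sigma-x_0x_0^\top]\big)\le-\delta,\qquad0\preceq\Sigma\preceq\rho^2I .
\end{equation}
The rank of $\Sigma$ will be at most $p$ between iterations and at most $3p$ within them. Consequently
\begin{equation}\label{eq:safe}
F(x)\le-\delta+\tfrac12\tr\Sigma\le-\delta/2,\qquad F(x+h)\le-\delta/2+\|h\|\le0\quad\text{if }\|h\|\le5\rho .
\end{equation}
The second bound uses $\|x\|\le1/2$. Every later move has length at most $5\rho$, so the path stays in $\{F\le0\}$. We return (ii) as soon as $\delta\ge\delta_*$. Until then we iterate as follows.

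\emph{Step 1: elementary moves.} For a unit vector $v$, let $\Pi=I-vv^\top$ and
\[
h_v=-\rho v,\qquad Z_v=\Pi\Sigma\Pi+\rho^2vv^\top,\qquad w_v=Q[xh_v^\top+h_vx^\top+Z_v-\Sigma].
\]
Then $h_vh_v^\top\preceq Z_v\preceq\rho^2I$. For $y\in Y$, write $H=H_y$ and $g=Hx$. Expanding,
\begin{equation}\label{eq:move}
\ip y{w_v}=-\rho g^\top v+\tfrac12(Hv)^\top\big((\rho^2I-2\Sigma)v+(v^\top\Sigma v)v\big)\le-\rho g^\top v+\rho^2\|Hv\| .
\end{equation}
The same expansion shows that $|\ip y{w_v}|\le1$.

\emph{Step 2: a move for given weights.} Put $\tau=\eps/(16\rho)\ge\eps$ and $\beta=\tau\rho^2/2=\eps\rho/32$. Given $y$, we find either a vector $h$ with $\|h\|\le5\rho$ and $\|H(x+h)\|\le\eps$, which yields (i), or a unit vector $v$ with $\ip y{w_v}\le-\beta$. We may assume $g\ne0$. Run $q=q_0+p+1$ Lanczos steps on $H$ from $g$, where
\[
q_0=\big\lceil(p+5)\log_2(2/\eps)/\min\{1,\sqrt\tau\}\big\rceil .
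\]
This gives $HV=VM+\nu e_q^\top$. Here $V$ has orthonormal columns, $Ve_1=g/\|g\|$, the matrix $M=V^\top HV$ is tridiagonal, and $\|\nu\|\le1$. If the process ends early, then $\nu=0$ and $q$ denotes the number of steps taken.

Suppose $M$ has more than $p$ eigenvalues below $-\tau$. Since $\Sigma$ has rank at most $p$, there is a unit $v$ with $\Sigma v=0$, $v^\top Hv\le-\tau$ and $g^\top v\ge0$. The equality in \eqref{eq:move} gives $\ip y{w_v}\le-\beta$.

Otherwise let $s_1,s_2,\dots$ be the at most $p$ eigenvalues below $-\tau$. Put $s_0=-2\tau+\mathrm i\tau$ and
\[
z=z'+\mathrm iz''=\|g\|\,(M-s_0I)^{-1}e_1,\qquad\|z\|\le1/\eps .
\]
We claim that $\|\nu\|\,|z_q|\le\tau\rho$. Assume $\nu\ne0$, and let
\[
R(s)=\frac{\mathsf T_{q_0}(\chi(s))}{\mathsf T_{q_0}(\chi(s_0))}\prod_{l\ge1}\frac{s-s_l}{s_0-s_l},\qquad\chi(s)=1-\frac{2(s+\tau)}{1+\tau}.
\]
By \eqref{eq:cheb}, $\|R(M)\|\le2(2/\eps)^p\,2^{-q_0\min\{1,\sqrt\tau\}}\le2(\eps/2)^5$. The polynomial $(1-R(s))/(s-s_0)$ has degree at most $q-2$, and $M$ is tridiagonal. Hence $z_q=e_q^\top R(M)z$, and $|z_q|\le\eps/16=\tau\rho$, as claimed.

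The real and imaginary parts of the equation for $z$ are
\[
(M+2\tau I)z'+\tau z''=\|g\|e_1,\qquad(M+2\tau I)z''=\tau z' .
\]
They imply
\[
\|g-HVz'\|\le3\tau\|z\|+\tau\rho,\qquad\|HVz''\|\le3\tau\|z\|+\tau\rho,\qquad g^\top Vz''=\tau\|z\|^2 .
\]
If $\|z\|\le5\rho$, then $h=-Vz'$ has $\|H(x+h)\|\le16\tau\rho=\eps$. If $\|z\|>5\rho$, then $z''\ne0$. For $v=Vz''/\|z''\|$, inequality \eqref{eq:move} gives
\[
\ip y{w_v}\le-\frac{\rho\tau}{\|z''\|}\big(\|z\|^2-3\rho\|z\|-\rho^2\big)\le-\tfrac9{25}\rho\tau\|z\|\le-\beta .
\]

\emph{Step 3: a move for all weights.} Start from the polytope $Y$, with volumes measured in its affine hull. Apply Step 2 at the centroid $y_j$ of the current polytope, obtaining $v_j$ and $w_j=w_{v_j}$. Keep the part where $\ip{y-y_j}{w_j}\ge0$. If this functional vanishes on $Y$, then already $\sigma(w_j)\le-\beta$ and we stop cutting. Otherwise the cut leaves at most a fraction $1-1/e$ of the volume \citep{grunbaum}. After $O(p\log(2/\beta))$ cuts, less than a fraction $(\beta/2)^p$ of $Y$ remains.

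Suppose some $y^*\in Y$ had $\ip{y^*}{w_j}\ge-\beta/2$ for all $j$. Every $y$ in $(1-\beta/2)y^*+(\beta/2)Y$ would then satisfy $\ip y{w_j}\ge-\beta\ge\ip{y_j}{w_j}$ and survive all cuts. This contradicts the volume bound. By the minimax theorem, a convex combination $\bar w=\sum_jc_jw_j$ has $\sigma(\bar w)\le-\beta/2$, and linear programming finds one. By Carath\'eodory's theorem, we may take at most $p+1$ of the $c_j$ to be nonzero. Update
\[
\bar h=\sum_jc_jh_{v_j},\qquad x\leftarrow x+\bar h,\qquad\Sigma\leftarrow\sum_jc_jZ_{v_j}-\bar h\bar h^\top .
\]
This adds exactly $\bar w$ to $Q[xx^\top+\Sigma]$. The new $\Sigma$ satisfies $0\preceq\Sigma\preceq\rho^2I$, because $\bar h\bar h^\top\preceq\sum_jc_jh_{v_j}h_{v_j}^\top$. Its range lies in the sum of the old range and the span of the chosen $v_j$, so its rank is at most $2p+1$.

\emph{Step 4: rank reduction.} While the rank exceeds $p$, write $\Sigma=LL^\top$ with $L$ of full column rank. Choose a unit vector $c$ such that $u=Lc$ satisfies the $p$ linear equations $Q[xu^\top+ux^\top]=0$. Replace $x$ by $x+u$ and $\Sigma$ by $L(I-cc^\top)L^\top$. This leaves $Q[xx^\top+\Sigma]$ unchanged, lowers the rank by one, and moves $x$ by at most $\rho$.

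\emph{Step 5: cost.} The first inequality in \eqref{eq:state} now holds with
\[
\delta^+=\delta+\beta/2=\delta\Big(1+\frac\eps{1024\sqrt p}\Big),
\]
and the second persists because $\rho$ increases. Since $F\ge-1/2$, we have $\delta^+\le\frac12+\frac12\tr\Sigma<1$. There are thus $O(\sqrt p\,\eps^{-1}\log(1/\eps))$ iterations. Each makes $O(p\log(p/\eps))$ cuts. Each cut costs $O(p(1+\sqrt{\delta_*/\eps})\log(1/\eps))$ passes, and Step 4 adds $O(p)$ passes per iteration. Multiplying gives the stated bound.\qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:poly}}\label{app:main}

Put $\eps'=\eps/(\kappa G)$. For Theorem~\ref{thm:poly}, apply Proposition~\ref{prop:margin} with accuracy $\eps'$ and $\delta_*=1$. Outcome (ii) is impossible, and Lemma~\ref{lem:red}(c) with $s=0$ finishes the proof.

For Theorem~\ref{thm:main}, take $\delta_*=(\eps')^{2/(20p+21)}$, so that
\[
\delta_*^{1/2}(\eps')^{-3/2}=\delta_*^{-10(p+1)}(\eps')^{-1/2}=(\eps')^{-\frac32+\frac1{20p+21}} .
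\]
Apply Proposition~\ref{prop:margin} with accuracy $\eps'$. In outcome (ii), continue with Proposition~\ref{prop:refine}, allowing $F$ to rise by $\delta/2$. The combined path stays in $\{F\le0\}$, so Lemma~\ref{lem:red}(c) gives an $\eps$-stationary improvement. Whether $\delta_1\ge\delta_*$ or not, the number of passes is
\[
\tO\big(\max\{\delta_1,\delta_*\}^{-10(p+1)}\eps^{-1/2}\big).
\]
Lemma~\ref{lem:red}(b) gives $\delta_1\ge\D(U_0)^2/(2\kappa^2G^2)$, which proves the first claim.

Now suppose an increase of $\delta$ is allowed. If $\delta\le\eps$, the bound just proved suffices. Otherwise apply Proposition~\ref{prop:refine} at $x_0$ with allowance $\delta/(\kappa G)$, followed by Lemma~\ref{lem:red}(c) with $s=\delta/G$.

Finally we count arithmetic for fixed $m$ and $r$. The quadratic programs, linear programs and centroid computations have fixed dimension and logarithmically many constraints, after dualizing where needed. The Krylov recurrences cost $\tO(n)$ per product. A projected matrix of order $q$ is banded and has $q\le n$, so its eigenproblem costs $\tO(q^2)\le\tO(nq)$. Altogether this is $\tO(d)$ operations per pass.\qed

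\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $O$ be a Haar-distributed orthogonal matrix of order $d$, and put $A=(O+O^\top)/2$. Take $X_1=X_2=((I-A)/4)^{1/2}$. For a unit vector $u$, the three gradients are positive multiples of one vector, and
\[
\D(u)=\tfrac14\|b\|,\qquad b=(O+O^\top-2\mu I)u,\qquad\mu=u^\top Au\in[-1,1].
\]
For $U_0=e_1$, this tends to $\sqrt2/4>1/3$ in probability as $d\to\infty$.

Fix the random choices of the algorithm. Answer each pass at $v$ by revealing both $Ov$ and $O^\top v$, and do the same for the output $u$. This makes $N=2T+2$ queries. Let $\mathcal V_t$ be the subspace on which $O$ is known after $t$ queries, and let $W_t=O\Pi_t$, where $\Pi_t$ projects onto $\mathcal V_t$. Given the answers so far, $O$ restricts to a uniformly random isometry from $\mathcal V_t^\perp$ onto $(O\mathcal V_t)^\perp$.

Put $\xi=1/(2N^2(2N+3))$. Consider a query to $O$ with a new unit component $v\perp\mathcal V_t$. Then $W_{t+1}=W_t+ev^\top$, where $e$ is uniform on the unit sphere of $(O\mathcal V_t)^\perp$. The space $\mathcal V_{t+1}$ is determined before $e$ is drawn, so $\mathbb E\|W_{t+1}e\|^2\le N/(d-N)$. If $\|W_{t+1}e\|\le\xi$, then $\|W_{t+1}^{j+1}-W_{t+1}^jW_t\|\le\xi$ for all $j\ge1$. Applying this $t+1$ times gives
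\[
\|W_{t+1}^{t+2}\|\le\|W_t^{t+1}\|+(t+1)\xi .
\]
Transposition gives the same bound for a query to $O^\top$, and it is trivial for a query that reveals nothing new. By Markov's inequality and a union bound, for some $d=N^{O(1)}$ all these bounds hold with probability at least $0.95$. Since $W_0=0$, the matrix $W=W_N$ then satisfies $\|W^{N+1}\|\le N^2\xi$.

The output lies in $\mathcal V_N\cap O\mathcal V_N$. So $Wu=Ou$, $W^\top u=O^\top u$ and $WW^\top u=u$, which give $Wb=(I-2\mu W+W^2)u$. Let $c_j$ be the value at $\mu$ of the $j$th Chebyshev polynomial of the second kind, so that $|c_j|\le j+1$. Their recurrence yields
\[
\Big(\sum_{j=0}^Nc_jW^j\Big)(I-2\mu W+W^2)=I-c_{N+1}W^{N+1}+c_NW^{N+2}.
\]
Applying both sides to $u$,
\[
\tfrac12(N+1)(N+2)\|b\|\ge1-(2N+3)N^2\xi=\tfrac12 .
\]
Hence $\D(u)=\|b\|/4\ge1/(16(T+2)^2)$.\qed

\end{document}
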